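# The Price of Tolerating Drift in Constrained Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online stochastic convex optimization with expectation constraints and time-varying distributions. An algorithm is given a bound $\bar\Delta$ on the path length of the per-round optima, and must have small dynamic regret whenever this bound holds. We ask how much constraint violation this requirement forces when the distributions in fact never change. The algorithm sees one sample in each of $T$ rounds and may request $M\le T$ extra samples in total, in expectation. For bounded problems, with distributions fixed in advance and no Slater margin assumed, the answer is

$$\operatorname{median}\left\{\sqrt{\frac{T\bar\Delta}{M+1}},\ \ \sqrt T\,\bar\Delta^{1/4},\ \ \frac{T}{\sqrt{M+1}}\right\}$$

up to logarithmic factors. This holds for every regret target from order $\sqrt{T(\bar\Delta+\log T)}$ up to $T/16$, for a fixed number of constraints. With one sample per round, the violation is therefore governed by the declared drift, even when the actual drift is zero. The lower bound uses a linear problem in three variables. It rests on the fact that isotropic i.i.d. noise in the plane is almost exactly a mixture of independent sequences whose means all lean in one direction. The upper bound is dimension-free and is attained by an algorithm that monitors an averaged linear model of the Lagrangian.

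**Keywords:** online stochastic optimization; time-varying distribution; constraint violation; minimax lower bound; model-based method

## 1. Introduction

In online optimization, each decision is made before the current problem is revealed [1]. Cao et al. [2] studied the stochastic version with time-varying distributions,

$$\min_{x\in X}\ F_t(x):=E_{\theta\sim P_t}[f(x,\theta)]\quad\text{s.t.}\quad G_{t,i}(x):=E_{\xi\sim Q_t}[g^{(i)}(x,\xi)]\le0,\quad i=1,\dots,m. \tag{1}$$

With $x_t^*$ an optimal solution of (1), performance is measured by

$$\mathrm{Regret}(T):=E\sum_{t=1}^T\big[F_t(x_t)-F_t(x_t^*)\big],\qquad \mathrm{Violation}_i(T):=E\sum_{t=1}^TG_{t,i}(x_t).$$

Wang et al. [3] adapted the model-based augmented Lagrangian method of Liu et al. [4] to this problem. Their algorithm, MSALM, uses one sample per round and a known bound $\bar\Delta$ on the drift $\sum_t\|x_t^*-x_{t-1}^*\|$. They state regret $O(\sqrt{T\bar\Delta})$ and violation $O(\sqrt T)$. The proof of the second bound assumes informally that $\bar\Delta$ grows slowly. This raises the question of whether any algorithm can make the violation independent of $\bar\Delta$, at least on problems that do not drift.

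Earlier results suggest that it might. For i.i.d. constraints and static regret $O(\sqrt T)$, the violation is $O(\sqrt T)$ under Slater's condition [5] and $O(\sqrt T\log T)$ without it [6]. Aggarwal [7] showed that $\sqrt{T\log T}$ is the exact order for noisy constraint values and a fixed comparator. When the functions are observed exactly, Supantha and Sinha [8] obtain optimal dynamic regret with a violation bound that depends only on the actual drift. Other guarantees covering both stationary and changing constraints use a fixed benchmark, or measure the change in the constraints themselves [9,10]. To our knowledge, no polynomial cost on stationary problems was known.

We show that this cost is polynomial and determine it. Define

$$\Psi_1=\sqrt{\frac{T\bar\Delta}{M+1}},\qquad \Psi_2=\sqrt T\,\bar\Delta^{1/4},\qquad \Psi_3=\frac{T}{\sqrt{M+1}},$$

where $M$ is the total budget of extra samples. Let $\Psi$ be their median.

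| Budget | $\Psi$ |
|---|---|
| $M+1\le\sqrt{\bar\Delta}$ | $\sqrt{T\bar\Delta/(M+1)}$ |
| $\sqrt{\bar\Delta}\le M+1\le T/\sqrt{\bar\Delta}$ | $\sqrt T\,\bar\Delta^{1/4}$ |
| $T/\sqrt{\bar\Delta}\le M+1\le T+1$ | $T/\sqrt{M+1}$ |

For example, let $\bar\Delta=\sqrt T$. The rate is $T^{3/4}$ without extra samples and falls to $T^{5/8}$ with $T^{1/4}$ of them. It stays there until the budget is $T^{3/4}$, and reaches $\sqrt T$ only with a linear budget.

Our contributions, under Assumptions 1–3 below, are as follows.

1. We give an algorithm with regret $O(\sqrt{T(\bar\Delta+\log(mT))})$ and violation $\tilde O(\sqrt{T\bar\Delta})$ on all instances, whose violation on stationary instances is $\tilde O(\Psi)$ (Theorem 1).
2. We prove that any algorithm with regret at most $T/16$ on all instances has violation $\Omega(\Psi/\sqrt{\log T})$ on one explicit stationary instance in $\mathbb R^3$ (Theorem 2).
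3. For $M=0$ and regret $O(\sqrt{T\bar\Delta})$, the lower bound survives a Slater point common to all samples, with margin $o(1/\sqrt{\log T})$. In high dimension a small constant margin is allowed (Section 4.3). So no choice of models or step sizes removes the restriction on $\bar\Delta$ in [3].

Several ideas come from other work. Garg et al. [11] found that repeated samples from one source change the complexity of distribution testing, and Aggarwal [7] obtained lower bounds on per-round violation by reading noise as variation of the constraint. Both have constructions that reinterpret observations as point masses. Our planar construction instead matches moments, in the tradition of [12], by means of complex weights. The exponent $1/4$ comes from Ingster's method [13] and parallels the limits on adaptive confidence sets [14]. The algorithm combines testing and switching [15], geometrically growing penalties [16], averaged linear lower models [17], and a randomized form of Levin's work investment strategy [18].

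## 2. Model Monitoring for Online Stochastic Optimization

### 2.1. The Problem with Extra Samples

Throughout, $T\ge8$, $1\le\bar\Delta\le T$, $m\ge1$ and $M\in\{0,1,\dots,T\}$. An instance consists of $X,f,g$, which the algorithm knows, and distributions $(P_t,Q_t)_{t\le T}$, which are unknown and fixed in advance.

**Assumption 1.** $X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$.

**Assumption 2.** The functions $f(\cdot,\theta)$ and $g^{(i)}(\cdot,\xi)$ are convex and differentiable. On $X$, their absolute values and gradient norms are at most $1$.

**Assumption 3.** Every problem (1) is feasible, and optimal solutions can be chosen with $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le\bar\Delta$.

An instance satisfying these assumptions is *admissible*. It is *stationary* if, in addition, $(P_t,Q_t)$ does not depend on $t$.

In round $t$, a possibly randomized algorithm submits $x_t\in X$ and sees a *regular* sample $\omega_t=(\theta_t,\xi_t)\sim P_t\times Q_t$. We write $f_t=f(\cdot,\theta_t)$ and $g_t^{(i)}=g^{(i)}(\cdot,\xi_t)$. The algorithm may then adaptively request finitely many independent *extra* samples from $P_t\times Q_t$. It has *budget $M$* if the expected total number of extra samples is at most $M$ on every admissible instance. The setting of [3] is $M=0$.

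Since $\Psi_1\le\Psi_3$ and $M+1\le2T$,

$$\Psi=\max\{\Psi_1,\min\{\Psi_2,\Psi_3\}\}=\min\{\max\{\Psi_1,\Psi_2\},\Psi_3\}\ge\sqrt{T/2}. \tag{2}$$

### 2.2. The Algorithm

Set

$$\iota=10\ln((m+1)T)>27,\quad H=140\,\iota^{5/2}\Psi,\quad H'=2\sqrt{T(1+\bar\Delta)}+5\sqrt{\iota T},\quad q=\frac{M}{\iota T}.$$

Put $g^{(0)}\equiv0$. For a penalty $\Lambda\ge1$ and a probability vector $p=(p_0,\dots,p_m)$, define the normalized Lagrangian and its linearized model at $y$:

$$\mathcal L(x;p,\omega)=\frac{f(x,\theta)+\Lambda\sum_ip_ig^{(i)}(x,\xi)}{1+\Lambda},$$

$$\ell(x;y,p,\omega)=\mathcal L(y;p,\omega)+\langle\nabla\mathcal L(y;p,\omega),x-y\rangle .$$

By convexity, $\ell\le\mathcal L$. We identify an affine function with its coefficient vector, so that $\ell(x)=\langle\ell,(1,x)\rangle$. Every model has norm at most $\sqrt5$.

The routine $\mathrm{PD}(\Lambda,N,D)$ processes at most $N$ samples $\omega_s$. It starts from a fixed $y_1\in X$ and the uniform vector $p_1$, and updates

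$$y_{s+1}=\Pi_X\big(y_s-\eta\nabla\mathcal L(y_s;p_s,\omega_s)\big),\qquad p_{s+1,i}\propto p_{s,i}\exp\big(\beta g_s^{(i)}(y_s)\big),$$

where $\Pi_X$ is the projection onto $X$, $\eta=2\sqrt{(1+D)/N}$ and $\beta=\sqrt{2\ln(m+1)/N}$.

**Tracking phase with penalty $\Lambda$.** Run $\mathrm{PD}(\Lambda,T,\bar\Delta)$ on the incoming regular samples and submit its iterates. The phase ends once $\max_i\sum_tg_t^{(i)}(x_t)\ge4H'$, where the sum is over the phase.

**Monitoring phase with parameters $(\Lambda,N)$.** Run $\mathrm{PD}(\Lambda,N,0)$ on the stored regular samples of rounds $s=1,\dots,N$. Compute

$$\hat x=\frac1N\sum_sy_s,\qquad \hat F=\frac1N\sum_sf_s(y_s),$$

$$\hat v=\max_{0\le i\le m}\frac1N\sum_sg_s^{(i)}(y_s),\qquad \hat\ell=\frac1N\sum_s\ell(\cdot\,;y_s,p_s,\omega_s).$$

Number the rounds of the phase $t=1,2,\dots$, and reserve the index $s$ for stored samples. In each round, submit $\hat x$, draw a fresh uniform index $J\in\{1,\dots,N\}$, and form the model residual

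$$Z_t=\tfrac15\big(\ell(\cdot\,;y_J,p_J,\omega_t)-\hat\ell\big).$$

Next draw an independent $B_t\in\{0,\dots,N\}$ with

$$\Pr(B_t\ge j)=q/j,\qquad 1\le j\le N.$$

Request $B_t$ extra samples and form a residual from each, with fresh indices $J$. Let $\bar Z_t$ be their average, with $\bar Z_t=0$ if $B_t=0$.

A *dyadic interval* is a set $\{(j-1)d+1,\dots,jd\}$ with $d\in\{1,2,4,\dots\}$. Its *parent* is the dyadic interval of length $2d$ containing it, and the two halves of a parent are *siblings*. A subscript $I$ on a sequence denotes summation over $I$. After $r$ rounds, put

$$W_d=\sum_{(I,I')}\langle Z_I,Z_{I'}\rangle,$$

where the sum is over left–right sibling pairs of length $d$ inside $\{1,\dots,r\}$. An *alarm* is raised if any of the following holds:

- **(T1)** $\sum_{t\le r}(f_t(\hat x)-\hat F)>3\sqrt{\iota N}$, or $\sum_{t\le r}(g_t^{(i)}(\hat x)-\hat v)>3\sqrt{\iota N}$ for some $i$.
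- **(T2)** $B_r\|\bar Z_r\|^2>8\iota$.
- **(T3)** $W_d>5\iota\sqrt{dN}$ for some $d$.

Otherwise the phase ends once $r\hat v\ge4H$.

> **Algorithm 1** (stopped after round $T$)
>
> 1. If $\iota H>H'$, go to Step 3. Otherwise submit any point in round 1.
> 2. For $N=1,2,4,\dots$, call rounds $N+1,\dots,2N$ a *stage*. In each stage, run monitoring phases with parameters $(2^k,N)$ for $k=0,1,\dots$, cutting the last phase at the end of the stage. After an alarm, go to Step 3.
> 3. In all remaining rounds, run tracking phases with $\Lambda=2^k$ for $k=0,1,\dots$.

If $M=0$ then $\iota H>H'$, so $q>0$ whenever Step 2 is used. The algorithm has budget $M$, because $EB_t\le q(1+\ln T)\le M/T$.

## 3. Convergence Analysis

We begin with two deterministic lemmas. The first combines standard regret bounds.

**Lemma 1.** *For $r\le N$ and $u_1,\dots,u_r\in X$ with path length at most $D$, the iterates of $\mathrm{PD}(\Lambda,N,D)$ satisfy*

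$$\sum_{s\le r}f_s(y_s)+\Lambda\max_{0\le i\le m}\sum_{s\le r}g_s^{(i)}(y_s)\le(1+\Lambda)\Big[\sum_{s\le r}\ell(u_s;y_s,p_s,\omega_s)+2\sqrt{N(1+D)}+\sqrt{2\iota N}\Big].$$

**Proof.** Nonexpansiveness of the projection gives

$$\mathcal L(y_s;p_s,\omega_s)-\ell(u_s;y_s,p_s,\omega_s)\le\frac{\|y_s-u_s\|^2-\|y_{s+1}-u_s\|^2}{2\eta}+\frac\eta2 .$$

Since $\|y_s-u_s\|^2-\|y_s-u_{s-1}\|^2\le4\|u_s-u_{s-1}\|$, the right sides sum to at most $(2+2D)/\eta+\eta N/2=2\sqrt{N(1+D)}$. The exponential weights bound for gains in $[-1,1]$ gives

$$\max_i\sum_sg_s^{(i)}(y_s)-\sum_s\sum_ip_{s,i}g_s^{(i)}(y_s)\le\frac{\ln(m+1)}\beta+\frac{\beta N}2\le\sqrt{2\iota N}.$$

Multiply the first bound by $1+\Lambda$, the second by $\Lambda$, and add. ∎

**Lemma 2.** *Let $h\ge1$. Suppose phases $k=0,\dots,K$ have realized regrets*

$$\mathrm{reg}_k\le(1+2^k)h-2^kw_k,$$

*where $w_K\ge0$ and $w_k\ge4h$ for $k<K$. Then $\sum_k\mathrm{reg}_k\le2h$ and $K+1\le\iota$.*

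**Proof.** We have $\mathrm{reg}_k\le-2^{k+1}h$ for $k<K$, and $\mathrm{reg}_K\le2^{K+1}h$. These bounds sum to $2h$. If $K\ge1$, then $-2T\le\mathrm{reg}_{K-1}\le-2^K$, so $K+1\le2+\log_2T\le\iota$. ∎

We use the following concentration bound. If $D_j$ are martingale differences in a Euclidean space with $\|D_j\|\le c_j$, then, except with probability $2e^{-\iota}$,

$$\Big\|\sum_jD_j\Big\|\le\Big(2\iota\sum_jc_j^2\Big)^{1/2}. \tag{3}$$

This is [19, Theorem 3.5]. By the Azuma–Hoeffding inequality, it also holds for real $D_j$ that lie, conditionally on the past, in intervals of length $2c_j$.

For runs on stored samples, we apply (3) to every fixed pair $(N,k)$ with $k\le T$, whether or not the algorithm uses it. For the rounds of a phase, we condition on the history at its start. We then continue the phase fictitiously to the end of its stage, or to round $T$ for tracking, ignoring the stopping rules.

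Under this conditioning, the rounds of a monitoring phase are independent and $\mu_t:=EZ_t$ is deterministic. Both $\|\mu_t\|$ and $\|Z_t-\mu_t\|$ are at most $2\sqrt5/5<1$.

Let $\mathcal E$ be the event that every application of (3) below succeeds and that the exceptional events in Step 1 of Lemma 4 do not occur. Over all starting rounds, prefixes, intervals and constraints, there are fewer than $20(m+1)T^4$ such events. Hence $\Pr(\mathcal E^c)\le1/T$. We work on $\mathcal E$ from now on.

Fix the first $r\le N$ rounds of a monitoring phase. With sums over dyadic intervals and sibling pairs of length $d$ in $\{1,\dots,r\}$, define

$$A_d=\sum_I\|\mu_I\|^2,\qquad C_d=\sum_{(I,I')}\langle\mu_I,\mu_{I'}\rangle .$$

We claim that

$$B_t\|\bar Z_t-\mu_t\|^2\le2\iota,\qquad |W_d-C_d|\le\sqrt{2\iota dA_d}+\sqrt2\,\iota\sqrt{dN}. \tag{4}$$

The first bound is (3), conditionally on $B_t$. For the second, put $e_t=Z_t-\mu_t$ and write

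$$W_d-C_d=\sum\big(\langle e_I,\mu_{I'}\rangle+\langle\mu_I,e_{I'}\rangle\big)+\sum\langle e_I,e_{I'}\rangle .$$

Apply (3) to the first sum, with $\sum c_j^2\le dA_d$. Also by (3), $\|e_{I'}\|^2\le2\iota d$ for each $I'$. Conditionally on all right siblings, apply (3) to the second sum, with $\sum c_j^2=d\sum\|e_{I'}\|^2\le\iota dN$. This proves (4).

**Lemma 3.** *On a stationary instance, no alarm is raised on $\mathcal E$.*

**Proof.** Drop the time index from $F_t$ and $G_{t,i}$. The pair $(y_s,p_s)$ depends only on earlier stored samples. So convexity and (3) give $F(\hat x)\le\hat F+\sqrt{2\iota/N}$ and $G_i(\hat x)\le\hat v+\sqrt{2\iota/N}$. Applying (3) within the phase bounds each sum in (T1) by $2\sqrt{2\iota N}<3\sqrt{\iota N}$.

All $\mu_t$ equal the martingale average

$$\mu=\frac1{5N}\sum_{s\le N}\big(E_\omega\ell(\cdot\,;y_s,p_s,\omega)-\ell(\cdot\,;y_s,p_s,\omega_s)\big),$$

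so $\|\mu\|^2\le2\iota/N$. Since $B_t\le N$, (4) gives $B_t\|\bar Z_t\|^2\le8\iota$, which excludes (T2).

Finally, $A_d\le2\iota d$ and $C_d\le A_d/2$. By (4), $W_d\le3\iota d+\sqrt2\,\iota\sqrt{dN}<5\iota\sqrt{dN}$, which excludes (T3). ∎

The next lemma shows that, until an alarm, the stored model remains accurate along every slowly moving sequence.

**Lemma 4.** *On $\mathcal E$, suppose the first $r$ rounds of a monitoring phase raise no alarm. Then all $u_1,\dots,u_r\in X$ with path length at most $\bar\Delta$ satisfy*

$$\Big|\sum_{t\le r}\langle\mu_t,(1,u_t)\rangle\Big|\le26\,\iota^{5/2}\Psi .$$

**Proof.** *Step 1: single rounds.* Since (T2) did not fire, (4) gives $B_t\|\mu_t\|^2\le18\iota$ for all $t\le r$. Call $t$ *large* if $\|\mu_t\|^2>18\iota/N$, and for such $t$ put

$$k_t=\lfloor18\iota/\|\mu_t\|^2\rfloor+1\le\min\{N,\ 19\iota/\|\mu_t\|^2\}.$$

Then $B_t<k_t$ for every large $t\le r$. The probability of this event is

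$$\prod_{t\text{ large}}\Big(1-\frac q{k_t}\Big)\le\exp\Big(-\frac q{19\iota}\sum_{t\text{ large}}\|\mu_t\|^2\Big).$$

If the last sum exceeds $19\iota^2/q$, this probability is below $e^{-\iota}$ and we count the event as exceptional. Thus, on $\mathcal E$,

$$A_1\le18\iota+\frac{19\iota^2}q\le\frac{74\,\iota^3T}{M+1}. \tag{5}$$

*Step 2: longer intervals.* Expanding squares gives $A_{2d}\le A_d+2C_d$. Since (T3) did not fire, (4) yields

$$A_{2d}\le A_d+14\iota\sqrt{dN}+2\sqrt{2\iota dA_d}.$$

Fix $d\le N$ and let $A^*=\max_{d'\le d}A_{d'}$. Sum this recursion, using $\sum_{d'<d}\sqrt{d'}\le\frac52\sqrt d$ over powers of two:

$$A^*\le A_1+35\iota\sqrt{dN}+5\sqrt{2\iota dA^*}\le A_1+35\iota\sqrt{dN}+\tfrac12A^*+25\iota d .$$

Therefore

$$A_d\le2A_1+120\,\iota\sqrt{dN}. \tag{6}$$

*Step 3: decomposing the sequence.* For a dyadic $I\subseteq\{1,\dots,r\}$, let $v(I)=(1,u_{\min I})$. If its parent $I^+$ also lies in $\{1,\dots,r\}$, put $c(I)=v(I)-v(I^+)$. Otherwise put $c(I)=v(I)$. Telescoping gives $(1,u_t)=\sum_{I\ni t}c(I)$.

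Each $c(I)$ has norm at most $2$. Among the intervals of length $d$, at most one lacks a parent in $\{1,\dots,r\}$, and it has $\|c(I)\|^2\le2$. For the others, $c(I)$ vanishes on left siblings, and on right siblings its norm is at most the path length inside the parent. Hence

$$\sum_{|I|=d}\|c(I)\|^2\le4\min\{\bar\Delta,N/d\}.$$

Apply Cauchy–Schwarz at each length and use (6), writing $N/d=2^j$:

$$\Big|\sum_I\langle\mu_I,c(I)\rangle\Big|\le2\iota\sqrt{2A_1\bar\Delta}+2\sqrt{120\iota N}\sum_{j\ge0}\min\{\bar\Delta^{1/2}2^{-j/4},\,2^{j/4}\}.$$

The last series is at most $2\bar\Delta^{1/4}/(1-2^{-1/4})\le13\bar\Delta^{1/4}$. By (5), the total is at most

$$25\iota^{5/2}\Psi_1+285\iota^{1/2}\Psi_2\le26\iota^{5/2}\max\{\Psi_1,\Psi_2\}.$$

A direct application of Cauchy–Schwarz also bounds the sum in the lemma by $\sqrt{2NA_1}\le13\iota^{3/2}\Psi_3$. Now use (2). ∎

**Theorem 1.** *Algorithm 1 has budget $M$. On every admissible instance and for every $i$,*

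$$\mathrm{Regret}(T)\le5H',\qquad \mathrm{Violation}_i(T)\le11\iota H'.$$

*On every stationary instance,*

$$\mathrm{Violation}_i(T)\le840\,\iota^{9/2}\Psi .$$

**Proof.** *Monitoring.* Consider the $r$ rounds of a phase, omitting the alarm round if there is one. Lemma 1 gives

$$\hat F+\Lambda\hat v\le(1+\Lambda)\big(\hat\ell(u)+4\sqrt{\iota/N}\big)\qquad\text{for all }u\in X.$$

The expected model in round $t$ is $\hat\ell+5\mu_t$. Models lie below the Lagrangian and $x_t^*$ is feasible, so

$$F_t(x_t^*)\ge(1+\Lambda)\big(\hat\ell(x_t^*)+5\langle\mu_t,(1,x_t^*)\rangle\big).$$

Summing and applying Lemma 4,

$$\sum_{t\le r}F_t(x_t^*)\ge r(\hat F+\Lambda\hat v)-(1+\Lambda)\big(4\sqrt{\iota N}+130\iota^{5/2}\Psi\big).$$

Since (T1) did not fire, (3) gives

$$\sum_{t\le r}F_t(\hat x)\le r\hat F+5\sqrt{\iota N},\qquad \sum_{t\le r}G_{t,i}(\hat x)\le r\hat v+5\sqrt{\iota N}.$$

By (2), the regret of the phase is at most $(1+\Lambda)H-\Lambda r\hat v$. Its violation is at most $5H$, because $r\hat v\le4H+1$.

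Apply Lemma 2 to each stage, with $h=H$ and $w_k=r\hat v$. There are at most $\iota$ stages. So monitoring contributes at most $2\iota H$ to the regret and $5\iota^2H$ to the violation.

*Tracking.* In a tracking phase, let $w=\max_{0\le i\le m}\sum_tg_t^{(i)}(x_t)$, so that $0\le w\le4H'+1$. Feasibility of $x_t^*$ and (3) give $\sum_t\sum_ip_{t,i}g_t^{(i)}(x_t^*)\le\sqrt{2\iota T}$. Replacing $f_t$ by $F_t$ changes the regret by at most $2\sqrt{2\iota T}$.

Lemma 1 with $u_t=x_t^*$, together with $\ell\le\mathcal L$, therefore bounds the regret of the phase by $(1+\Lambda)H'-\Lambda w$. Its violation is at most $w+\sqrt{2\iota T}\le5H'$. By Lemma 2, tracking contributes at most $2H'$ to the regret and $5\iota H'$ to the violation.

*Totals.* Round 1, the alarm round and $\mathcal E^c$ together add at most $6$ to the expected regret and $3$ to the expected violation. Monitoring is used only when $\iota H\le H'$, which gives the first two bounds.

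On a stationary instance there are two cases. If monitoring is used, then tracking never starts on $\mathcal E$, by Lemma 3. Otherwise $H'<\iota H$ and only tracking is used. In both cases the violation is at most $5\iota^2H+3\le6\iota^2H=840\iota^{9/2}\Psi$. ∎

## 4. Lower Bounds

The auxiliary notation of this section is independent of Section 3.

### 4.1. A Direction Hidden in Planar Noise

Let $U$ be the uniform law on the unit circle. For $\|\mu\|\le\frac12$, let $U_\mu$ have density $1+2\langle\mu,\xi\rangle$ with respect to $U$. Its mean is $\mu$, and

$$\mathrm{KL}(U_\mu\|U)\le\chi^2(U_\mu\|U)=2\|\mu\|^2. \tag{7}$$

A common lean in the means normally creates positive correlations between different rounds. We cancel these correlations, almost exactly and at all orders, by choosing the perpendicular components of the means. Write $u^\perp$ for the counterclockwise rotation of $u$ by a right angle.

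**Lemma 5.** *Let $b,\gamma>0$ and $\lambda\ge1$ satisfy $b\sqrt{1+\gamma^2}\le\frac12$, and let $L$ be a positive integer with $\gamma^2L\le1/\lambda$. There are a random unit vector $u$ and random signs $\nu_1,\dots,\nu_L$ such that, with $\mu_t=b(\gamma u+\nu_tu^\perp)$,*

$$d_{TV}\big(E[U_{\mu_1}\otimes\dots\otimes U_{\mu_L}],\ U^{\otimes L}\big)\le4e^{-\lambda}.$$

*Moreover, $\langle\mu_t,u\rangle=b\gamma$ for every $t$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. First let $u$ and the signs be independent and uniform, and define the signed weight

$$w(\nu)=\operatorname{Re}\prod_{t=1}^L(1+\mathrm i\gamma\nu_t),\qquad Ew=1.$$

For a fixed point $\xi_t$ on the circle,

$$E_{\nu_t}\big[(1+\mathrm i\gamma\nu_t)(1+2\langle\mu_t,\xi_t\rangle)\big]=1+2b\gamma\big(\langle u,\xi_t\rangle+\mathrm i\langle u^\perp,\xi_t\rangle\big)=1+2b\gamma\,\xi_t\bar u .$$

The product over $t$ is a polynomial in $\bar u$ with constant term $1$. Its average over $u$ is therefore $1$. Taking real parts gives

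$$E\big[w(\nu)\,U_{\mu_1}\otimes\dots\otimes U_{\mu_L}\big]=U^{\otimes L}. \tag{8}$$

It remains to remove the negative part $w_-$ of the weight. With $S=\sum_t\nu_t$,

$$w=(1+\gamma^2)^{L/2}\cos(S\arctan\gamma).$$

Thus $|w|\le e^{1/2}<2$, and $w<0$ requires $|S|>\pi/(2\gamma)$. By Hoeffding's inequality,

$$\delta:=Ew_-\le4\exp\Big(-\frac{\pi^2}{8\gamma^2L}\Big)\le4e^{-\lambda}.$$

Now draw $\nu$ with density $w_+/(1+\delta)$, keep $u$ independent and uniform, and call the resulting mixture $\pi_+$. By (8), $(1+\delta)\pi_+-\delta\pi_-=U^{\otimes L}$ for some probability measure $\pi_-$. Hence $\pi_+-U^{\otimes L}=\delta(\pi_--\pi_+)$, and the distance is at most $\delta$. ∎

### 4.2. A Linear Problem in Three Variables

For $0<\epsilon\le\frac14$ and $0\le\rho\le\frac14$, let

$$X=\big\{x=\tfrac12(y,z):\ y\in\mathbb R^2,\ \|y\|\le1,\ 0\le z\le1\big\},$$

$$f(x,\theta)=-\tfrac14\big(z+\langle\theta,y\rangle\big),\qquad g(x,\xi)=\tfrac14\big(\epsilon z-\langle\xi,y\rangle\big)-\rho(1-z), \tag{9}$$

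where $\theta$ and $\xi$ lie on the unit circle. Any further constraints are copies of $g$. Assumptions 1 and 2 hold, and $g(0,\xi)=-\rho$ for every $\xi$. Let $\mathcal S(\epsilon,\rho)$ be the stationary instance with $P_t=Q_t=U$.

Split the horizon into consecutive blocks of length $L=\lceil T/\bar\Delta\rceil\le2T/\bar\Delta$, the last possibly shorter. There are at most $\lceil\bar\Delta\rceil$ blocks.

**Lemma 6.** *Let $(u_t,\mu_t)_{t\le T}$ be a random sequence in which the $u_t$ are unit vectors, constant on blocks. Suppose that $\langle\mu_t,u_t\rangle=\epsilon$, that $\|\mu_t\|\le a\le\frac12$, and that $E\bigotimes_tU_{\mu_t}$ is within total variation distance $\tau$ of $U^{\otimes T}$.*

*If an algorithm has budget $M$ and regret at most $R$ on all admissible instances of (9), then on $\mathcal S(\epsilon,\rho)$,*

$$\mathrm{Violation}_1(T)\ge\frac{\epsilon T}4-\Big(\frac\epsilon4+\rho\Big)\big(4R+T\tau+Ta\sqrt M\big).$$

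**Proof.** Let $Y=\sum_t(1-z_t)\in[0,T]$, and fix $0<\kappa\le\frac12$. For each realization of the sequence, consider the instance $P_t=U_{\kappa u_t}$, $Q_t=U_{\mu_t}$.

The unique minimizer of $F_t$ on $X$ is $\frac12(u_t,1)$, and the expected constraint vanishes there. So this point is $x_t^*$. It moves by at most $1$ at each block boundary, so the instance is admissible. Moreover, $F_t(x)-F_t(x_t^*)\ge\frac14(1-z)$. Hence $EY\le4R$ on this instance.

Now modify the experiment so that all $\theta$-samples and all extra $\xi$-samples are drawn from $U$. By the chain rule, (7) and the budget, the KL divergence of the original experiment from the modified one is at most $2a^2M+2\kappa^2(T+M)$. By Pinsker's inequality, the modification changes $EY$ by at most $T\sqrt{a^2M+\kappa^2(T+M)}$.

The modified experiment depends on the random sequence only through the regular samples $\xi_1,\dots,\xi_T$. After averaging over the sequence, it is within distance $\tau$ of the experiment $\mathcal S(\epsilon,\rho)$. Letting $\kappa\to0$ gives

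$$E_{\mathcal S}Y\le4R+T\tau+Ta\sqrt M.$$

On $\mathcal S(\epsilon,\rho)$ the expected constraint is $\frac\epsilon4-(\frac\epsilon4+\rho)(1-z)$. Summing over $t$ completes the proof. ∎

**Theorem 2.** *Let $0\le R\le T/16$.*

*(a) There is an $\epsilon$, depending only on $T,\bar\Delta,M$, such that every algorithm with budget $M$ and regret at most $R$ on all admissible instances of (9) satisfies, on $\mathcal S(\epsilon,0)$,*

$$\mathrm{Violation}_1(T)\ge\frac{\Psi}{160\sqrt{\ln(2T)}} .$$

*(b) Let $M=0$ and $0\le\rho\le\frac14$. There is an $\epsilon$, depending only on $T,\bar\Delta$, such that every such algorithm satisfies, on $\mathcal S(\epsilon,\rho)$,*

$$\mathrm{Violation}_1(T)\ge\frac1{160}\sqrt{\frac{T\bar\Delta}{\ln(2T)}}-\rho(4R+1).$$

**Proof.** We use two constructions. In both, $\tau\le\frac18$ and $a\sqrt M\le\frac18$, so that $4R+T\tau+Ta\sqrt M\le T/2$. For $\rho=0$, Lemma 6 then gives violation at least $\epsilon T/8$.

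*First construction.* Take

$$\lambda=2\ln(2T),\qquad \gamma=\sqrt{\frac{\bar\Delta}{2T\lambda}},\qquad b=\frac1{10\sqrt{M+1}},\qquad \epsilon=b\gamma .$$

Then $\gamma^2L\le1/\lambda$ and $a=b\sqrt{1+\gamma^2}\le1/(8\sqrt{M+1})$. Apply Lemma 5 independently on each block. This gives $\tau\le4Te^{-\lambda}=1/T$, and

$$\frac{\epsilon T}8=\frac{\Psi_1}{160\sqrt{\ln(2T)}} .$$

When $M=0$, the last factor in Lemma 6 is at most $4R+1\le T/2$. This proves (b).

*Second construction.* Take $\epsilon=a=\min\{\Psi_2,\Psi_3\}/(8T)$, so that $a\sqrt M\le\frac18$. On each block let $u_t=\pm(1,0)$, with independent uniform signs for different blocks, and let $\mu_t=\epsilon u_t$. For signs $\sigma,\sigma'$, the densities of $U_{(\sigma\epsilon,0)}$ and $U_{(\sigma'\epsilon,0)}$ have inner product $1+2\epsilon^2\sigma\sigma'$ in $L^2(U)$.

If the block lengths are $L_k$, the $\chi^2$ divergence of the mixture from $U^{\otimes T}$ therefore satisfies

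$$1+\chi^2=\prod_k\frac{(1+2\epsilon^2)^{L_k}+(1-2\epsilon^2)^{L_k}}2\le\prod_k\cosh(2\epsilon^2L_k)\le e^{2\epsilon^4TL}\le e^{1/1024}.$$

Hence $\tau\le\frac12\sqrt{\chi^2}\le\frac18$, and the violation is at least $\min\{\Psi_2,\Psi_3\}/64$.

Choosing the better construction and using (2) proves (a). ∎

Consider all algorithms with budget $M$ and regret at most $R$ on every admissible instance. Let $V^*$ be the infimum, over these algorithms, of the worst value of $\max_i\mathrm{Violation}_i(T)$ on stationary instances. Theorems 1 and 2 give the main result.

**Corollary 1.** *In every dimension $n\ge3$, if $5H'\le R\le T/16$, then*

$$\frac{\Psi}{160\sqrt{\ln(2T)}}\le V^*\le840\,\iota^{9/2}\,\Psi .$$

The range of $R$ is nonempty whenever $\bar\Delta+\iota\le cT$, for a small absolute constant $c>0$.

### 4.3. Consequences for MSALM

The violation proof in [3] uses one point that is strictly feasible for all samples. For $\rho>0$, problem (9) has such a point, and its admissible instances satisfy Assumptions 1–7 of [3] with the linearized model. The regret bound stated there is $C\sqrt{T\bar\Delta}$, with $C$ independent of the Slater margin.

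Take $\bar\Delta=T^\alpha$ with $0<\alpha<1$, and $\rho=1/\ln T$. By Theorem 2(b), every one-sample algorithm with that regret bound has violation $\Omega(T^{(1+\alpha)/2}/\sqrt{\ln T})$ on a stationary instance. This excludes any violation bound of the form $\sqrt T\cdot\mathrm{poly}(1/\rho,\log T)$.

If the dimension may grow, a simpler point-mass argument, in the spirit of [7,11], allows a constant margin. In (9), let $y$ range over the unit ball of $\mathbb R^{T^3}$, set $\theta=0$ and $\epsilon=\frac14\sqrt{\bar\Delta/T}$, and let $\xi$ be a uniform signed coordinate vector. With probability at least $1-1/T$, the $T$ samples are orthogonal.

For such a sequence, let $Q_t$ be the point mass at $\xi_t$. On a block $I$, the unit vector $u=|I|^{-1/2}\sum_{t\in I}\xi_t$ satisfies $\langle\xi_t,u\rangle\ge\epsilon$. So $\frac12(u,1)$ is optimal throughout the block, and the instance is admissible. For $M=0$ and $R\le T/16$, this gives $EY\le4R+1$ on the stationary instance, and hence

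$$\mathrm{Violation}_1(T)\ge\tfrac1{32}\sqrt{T\bar\Delta}-\rho(4R+1).$$

When $R=C\sqrt{T\bar\Delta}$, this is $\Omega(\sqrt{T\bar\Delta})$ for a small constant $\rho$ depending on $C$.

A term of order $\rho R$ cannot be dropped from these bounds. Mixing each decision with a known Slater point, with weight $\delta$, turns violation $V$ into at most $(1-\delta)V-\delta\rho T$, and adds at most $2\delta T$ to the regret.

## 5. Conclusions

We determined, up to logarithmic factors, the violation that a dynamic regret guarantee forces on stationary convex problems when no Slater margin is assumed. With one sample per round it is $\sqrt{T\bar\Delta}$, the same order that Theorem 1 attains on all drifting instances. About $\sqrt{\bar\Delta}$ extra samples reduce it to $\sqrt T\bar\Delta^{1/4}$, and further polynomial improvement requires a budget of order at least $T/\sqrt{\bar\Delta}$.

We have not determined the exact logarithmic factors, the rates in dimensions one and two, or the effect of a Slater margin when $M>0$. The upper bound also requires the distributions to be fixed in advance.
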